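# A tight conditional lower bound for exact maximum-entropy sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an exact algorithm for maximum-entropy sampling can improve on the exponent of enumerating all $s$-subsets of $n$ random variables. Let $s=\lfloor\alpha n\rfloor$ or $s=\lfloor n^\alpha\rfloor$, for a fixed rational $0<\alpha<1$, and ignore polynomial factors. We prove that an exact algorithm with running time $\binom ns^\eta$ would, for every $\epsilon>0$ and some $c>0$, solve weighted Max-SAT with $v$ variables and $v2^{c\sqrt{\log v}}$ clauses of unrestricted width in time $2^{(\eta+\epsilon)v}$. So enumeration has the best possible exponent, unless exhaustive search can be beaten exponentially for such formulas. We also answer a question of Lee and Williams. A best partition for their linear integer programming bound can be found in polynomial time when blocks have at most two elements, and the task is NP-hard for every larger fixed limit.

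**Key words.** maximum-entropy sampling – design of experiments – determinant maximization – exact algorithms – Max-SAT – branch-and-bound – matching

## Introduction

Let $C$ be a positive definite covariance matrix indexed by $N=\{1,\dots,n\}$, and let $0<s<n$. A most informative choice of $s$ of the corresponding Gaussian variables solves the *maximum-entropy sampling problem*
$$z(C,s):=\max\{\ln\det C[S,S]\ :\ S\subset N,\ |S|=s\}.$$
The *complementary problem* is obtained from the identity
$$\ln\det C[S,S]=\ln\det C+\ln\det C^{-1}[N\setminus S,N\setminus S].\tag{1}$$

Since the work of Ko, Lee and Queyranne [12], research on exact algorithms has sought upper bounds that let branch-and-bound avoid most of the $\binom ns$ subsets (see Anstreicher [2] and the survey [8]). Lee and Williams [14] take a partition $\mathcal N=(N_1,\dots,N_p)$ of $N$, set $f_a(N_j):=z(C[N_j,N_j],a)$, and use Fischer's inequality to obtain the *linear integer programming bound*
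$$g_s(\mathcal N):=\max\Big\{\sum_j f_{a_j}(N_j)\ :\ \sum_j a_j=s,\ a_j\in\{0,\dots,|N_j|\}\Big\}\ \ge\ z(C,s).$$
Their method leaves two computational questions. First, the $f_a(N_j)$ are calculated by enumeration, which fails when a block is large and $a$ is far from both $0$ and $|N_j|$. Can any exact method do substantially better in the worst case? Second, how hard is it to find a best partition? They leave this open even for blocks of at most two elements.

Maximum-entropy sampling is NP-hard [12] and W[1]-hard (Koutis [13]), even for arrowhead matrices (Ohsaka [16]). Tridiagonal instances are polynomially solvable [1]. The determinant can be approximated within $e^{s+o(s)}$ [15], but not within a certain smaller exponential factor unless P = NP [6]. None of these results addresses an exact algorithm with running time, say, $\binom ns^{0.9}$. Improvements of that kind do exist for related quadratic problems such as Max-Cut [20].

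Until recently, one would have based a tight lower bound on the Strong Exponential Time Hypothesis [9]. Preprints from October 2026 refute that hypothesis, giving subexponential algorithms for satisfiability at every fixed clause width (see [21] and its references). We therefore give a reduction in which both the width and the number of clauses per variable may grow.

A *formula* $\Phi$ is a list of clauses with positive integer weights. The *width* of a clause is its number of literals, which we assume involve distinct variables. *Weighted Max-SAT* asks for $\operatorname{opt}(\Phi)$, the least total weight of false clauses under a truth assignment. We write $\log$ for $\log_2$, and $O^*$ suppresses factors polynomial in the input length.

**Hypothesis M.** There are no $\epsilon>0$ and $c>0$ for which weighted Max-SAT, with $v$ variables and at most $v2^{c\sqrt{\log v}}$ clauses, can be solved in time $O^*(2^{(1-\epsilon)v})$.

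This follows from the corresponding assumption for plain satisfiability with $v(\log v)^{O(1)}$ clauses. The fixed-width results just quoted do not contradict it, and we know of no algorithm that does. The classical running time for satisfiability with $\Delta v$ clauses is $2^{v(1-1/O(\log\Delta))}$ [4, 18]. Hypothesis M remains an assumption, but our reductions do not depend on it.

In Section 1, we state the reduction and deduce that, under Hypothesis M, enumeration has the optimal exponent for $s=\lfloor\alpha n\rfloor$ and $s=\lfloor n^\alpha\rfloor$. This concerns exact solution: our objective values are very close together, and we claim nothing about a fixed tolerance. In Section 2, we group the variables of a formula. In Section 3, we encode the formula in a nonsymmetric determinant. In Section 4, we pass to a covariance matrix. In Section 5, we complete the proofs. In Section 6, we settle the complexity of finding a best partition for each fixed limit on the block size.

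## 1. The lower bound

Let $\Lambda:=\log\binom ns$. Our main result is that a choice of $s$ elements can carry almost $\Lambda$ Boolean variables.

**Theorem 1.** *For every $\delta\in(0,1)$ there is $c>0$ with the following property. Let $0<s<n$, $k\ge3$ and $\Delta\ge1$ satisfy*
$$(2^k\Delta\log n)^k\le\min\{s,n-s\}^c.\tag{2}$$
*Let $\Phi$ have $v\le(1-\delta)\Lambda$ variables and at most $\Delta v$ clauses, each of width at most $k$. Then we can construct a list of at most $2^{\delta\Lambda}$ rational triples $(C,\kappa,\theta)$, with $C$ positive definite of order $n$ and $\theta>0$, such that*
$$\Big|\min_{(C,\kappa,\theta)}\frac{\kappa-z(C,s)}{\theta}-\operatorname{opt}(\Phi)\Big|\le\frac14.\tag{3}$$
*Each triple has length polynomial in $n$ and the length of $\Phi$. The construction is deterministic and takes time $2^{\delta\Lambda}$ times such a polynomial. Moreover, (3) remains true if $z(C,s)$ is replaced by $\max_{S\subset N}\ln\det C[S,S]$.*

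We draw the consequences before giving the proof.

**Theorem 2.** *Fix a rational $\alpha\in(0,1)$, and let $s(n)=\lfloor\alpha n\rfloor$ or $s(n)=\lfloor n^\alpha\rfloor$. Suppose that maximum-entropy sampling with $s=s(n)$ can be solved exactly in time $O^*(\binom ns^\eta)$, where $\eta\geq 0$. Then for every $\epsilon>0$ there is $c'>0$ such that weighted Max-SAT can be solved in time $O^*(2^{(\eta+\epsilon)v})$ for*

*(a) formulas with at most $v2^{c'\sqrt{\log v}}$ clauses of unrestricted width;*

*(b) formulas with at most $v^{1+c'/k}$ clauses of width at most $k$, for each fixed $k\ge3$.*

*Proof.* Take a small $\delta$, and let $c$ be given by Theorem 1. We may assume that $v$ is large. Let $n$ be least with $(1-\delta)\Lambda\ge v$. Passing from $n-1$ to $n$ increases $\Lambda$ by at most $\log n$. Hence
$$\Lambda\le \frac v{1-\delta}+\log n,\qquad n=v^{O(1)},\qquad \min\{s,n-s\}=v^{1-o(1)}.$$
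So any formula covered by Theorem 1 can be solved in time $O^*(2^{(\eta+\delta)v/(1-\delta)})$. For fixed $k$, condition (2) holds with $\Delta=v^{c/(2k)}$. This gives (b).

For (a), let $k=\lfloor\frac12\sqrt{c\log v}\rfloor$ and $\Delta=2^{\delta k}$. Again (2) holds. Suppose that $\Phi$ has at most $\Delta v$ clauses. We use Schuler's width reduction [18] (see [17] for Max-SAT).

While some clause has more than $k$ literals, select $k$ of them and branch. In one branch, set those literals to false and simplify. In the other, replace the clause by the disjunction of those literals, with the same weight. Neither branch lowers the cost of an assignment, and every assignment keeps its cost in at least one branch. So the optimum is the smaller of the two branch optima.

A path has at most $v/k$ steps of the first kind and at most $\Delta v$ of the second. The number of leaves is therefore at most
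$$(e(\Delta k+1))^{v/k}=2^{(\delta+o(1))v}.$$
Theorem 1 applies at each leaf, where we retain fixed variables as unused ones. Taking $\delta$ small enough proves (a). □

**Corollary 1.** *Assume Hypothesis M, and fix $\eta<1$ and a rational $\alpha\in(0,1)$. No algorithm calculates exactly*

*(a) the greatest principal minor of order $s$ of a positive definite matrix of order $n$ in time $O^*(\binom ns^\eta)$, either for $s=\lfloor\alpha n\rfloor$ or for $s=\lfloor n^\alpha\rfloor$;*

*(b) the greatest principal minor, of any order, of such a matrix in time $O^*(2^{\eta n})$;*

*(c) the greatest absolute $s\times s$ minor of an $n\times s$ matrix in time $O^*(\binom ns^\eta)$, for $s=\lfloor n^\alpha\rfloor$.*

Part (a) is immediate from Theorem 2, and we prove the others in Section 5. Part (b) is the problem of finding a mode of a determinantal point process. Part (c) is saturated D-optimal design (see [3]).

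Under Hypothesis M, part (a) shows that enumeration has the right exponent for the coefficients $f_a(N_j)$ when $a$ is proportional to $|N_j|$. It also applies to every branch-and-bound algorithm that spends time $2^{o(n)}$ per node. For $s=\lfloor\alpha n\rfloor$, no such algorithm always terminates within $O^*(\binom ns^\eta)$ nodes, whatever bounds it uses.

## 2. Separating the variables

In this section and the next two, the formula has $m$ variables and total weight $W$. Every clause has width exactly $K\ge3$, and every variable occurs in at most $D$ clauses.

Following Valiant [19], we would like to represent each clause by a directed cycle that contributes to a determinant. We cannot afford a separate copy of a variable for each occurrence, and shared variables create unwanted cycles. For example, the cycles $(1,2,3,4)$ and $(1,5,3,6)$ also produce $(1,2,3,6)$. We will instead recover each occurrence from a different set of other variables. The variables used for this purpose must be far apart in the formula.

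Call two distinct variables *neighbors* if they share a clause. Given a partition of the variables into *clusters*, a *chain* of length $d\ge1$ is a sequence of pairs of neighbors
$$(u_1,u_1'),\dots,(u_d,u_d')$$
in which $u_i'$ and $u_{i+1}$ are distinct variables of one cluster, for each $i<d$. We call the passage from $u_i'$ to $u_{i+1}$ a *jump*. The chain *returns* if $u_1$ and $u_d'$, which may be equal, lie in one cluster.

The following greedy argument is in the spirit of the construction of graphs of large girth [7].

**Proposition 1.** *For every integer $G\ge2$, we can find in polynomial time a partition into at most $m/G+2(GKD)^K$ clusters, each of size at most $G$, with no returning chain of length at most $K$.*

*Proof.* Start with singletons, for which no chain returns. Join two clusters by an edge if they contain neighbors. This graph always has maximum degree at most $GKD$.

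We grow one cluster $Y$ at a time, by adding a singleton $\{u\}$ whose distance from $Y$ in the current graph exceeds $K$. When $|Y|=G$, we start again from another singleton. If no singleton can be added, then all clusters of size less than $G$ are within distance $K$ of $Y$. There are at most $2(GKD)^K$ of these, and we stop.

Suppose that merging $Y$ and $\{u\}$ creates a returning chain of length at most $K$, and take a shortest one. Call a jump *new* if it is between $u$ and $Y$.

If there is no new jump, then the chain existed before and did not return. Its ends are then in $Y$ and $\{u\}$, contrary to the choice of $u$.

If there are two new jumps, then the part between them is a shorter returning chain. If there is one new jump and the ends lie in $Y\cup\{u\}$, then the part before that jump is a shorter returning chain.

In the remaining case, there is one new jump, and both ends lie in some other cluster. The part after the jump, followed by the part before it, gives a walk of length at most $K$ between $Y$ and $\{u\}$ in the old graph. This again contradicts the choice of $u$. □

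## 3. From clauses to a determinant

Fix an integer $b\ge1$ and a prime $h\ge D$. Apply Proposition 1 with $G=bh^2$. Give each cluster its own copy of the plane $\mathbb Z_h^2$, whose points we call *nodes*. The total number $p$ of nodes satisfies
$$pb\le m+2bh^2(bh^2KD)^K.\tag{4}$$
Node $j$ holds a vector $x_j\in\{0,1\}^b$. Assign the variables of each cluster to distinct coordinates at its nodes. An *array* $x=(x_1,\dots,x_p)$ then determines a truth assignment. Let $V(x)$ be the weight of its false clauses.

A *line* means a line in one of the planes with slope in $\{0,\dots,D-1\}$. Every line has $h$ nodes, every node is on $D$ lines, and distinct lines share at most one node. A *syndrome* $\sigma$ assigns a vector $\sigma_L\in\{0,\dots,h\}^b$ to every line $L$. The number of syndromes is
$$(h+1)^{pbD/h}.\tag{5}$$
An array *agrees* with $\sigma$ if $\sum_{j\in L}x_j=\sigma_L$ for all $L$. Each array agrees with exactly one syndrome. We now fix $\sigma$.

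Consider the variable in coordinate $r$ of node $i$. Assign to its occurrences $o$ distinct lines $L_o$ through $i$. The sets $T_o:=L_o\setminus\{i\}$ are then disjoint. Such disjoint recovery sets are familiar from batch codes [10].

Let $u_o\in\mathbb R^p$ be the characteristic vector of $T_o$. Let $w_o(x)\in\mathbb R^p$ vanish outside $T_o$, and for $j\in T_o$ set
$$w_o(x)_j:=\begin{cases}\dfrac{\sigma_{L_o,r}}{h-1}-x_{jr},&\text{if the occurrence is negated;}\\[2mm]\dfrac{1-\sigma_{L_o,r}}{h-1}+x_{jr},&\text{otherwise.}\end{cases}$$
We always have $|u_o^{\mathsf T}w_o(x)|\le2h$. If $x$ agrees with $\sigma$, then $u_o^{\mathsf T}w_o(x)$ is $1$ when the literal is false and $0$ when it is true. Therefore
$$\widetilde V(x):=\sum_{\text{clauses }\gamma}\operatorname{weight}(\gamma)\prod_{o\in\gamma}u_o^{\mathsf T}w_o(x)$$
equals $V(x)$ for such arrays, and $|\widetilde V(x)|\le W(2h)^K$ for all arrays.

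Order the occurrences in each clause cyclically, and let $o^+$ be the successor of $o$. Let $\pi_o$ be the weight of the clause for one occurrence in each clause, and $1$ for the others. Define the $p\times p$ matrix
$$A(x):=\sum_o\pi_o\,w_o(x)\,u_{o^+}^{\mathsf T}.$$

**Proposition 2.** *Let $x$ be any array. If $1\le d<K$ and the nodes $j,l$ belong to one cluster, then $(A(x)^d)_{jl}=0$. Moreover, $\operatorname{tr}A(x)^K=K\widetilde V(x)$.*

*Proof.* The terms of $A^d$ are indexed by sequences $o_1,\dots,o_d$ and have the form
$$\Big(\prod_i\pi_{o_i}\Big)\Big(\prod_{i<d}u_{o_i^+}^{\mathsf T}w_{o_{i+1}}\Big)\,w_{o_1}u_{o_d^+}^{\mathsf T}.$$
In a nonzero term, $T_{o_i^+}$ meets $T_{o_{i+1}}$. So either $o_{i+1}=o_i^+$, or these two are occurrences of distinct variables in one cluster. The second alternative is a jump.

Cut the sequence at its jumps. Each piece $o_i,\dots,o_{i'}$ follows the cyclic order of one clause. If it has fewer than $K$ members, then the variables of $o_i$ and $o_{i'}^+$ are neighbors. So for $d<K$, a term that contributes to entry $(j,l)$ gives a returning chain of length at most $d$. Proposition 1 excludes this.

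In $\operatorname{tr}A^K$, the sequences are cyclic. There cannot be exactly one jump, because a piece with $K$ members ends at the predecessor of its first member. With two or more jumps, all pieces have fewer than $K$ members, and we again get a returning chain. Only sequences without jumps remain. Each clause has $K$ of these, and each contributes the term of that clause in $\widetilde V(x)$. □

Next, we penalize disagreement with $\sigma$. Put
$$y_j:=\sum_{r=1}^b(h+1)^{r-1}x_{jr},\qquad y(L):=\sum_{j\in L}y_j,\qquad \bar\sigma_L:=\sum_{r=1}^b(h+1)^{r-1}\sigma_{L,r}.$$
No carries occur in base $h+1$, so $x$ agrees with $\sigma$ exactly when $y(L)=\bar\sigma_L$ for all $L$. With $\mu:=2W(2h)^K$, let
$$\Psi(x):=\widetilde V(x)+\frac{\mu^2}2\sum_L\big(y(L)-\bar\sigma_L\big)^2.$$
Then
$$\Psi(x)=V(x)\ \text{ if $x$ agrees with }\sigma,\qquad \Psi(x)\ge W\ \text{ otherwise.}\tag{6}$$

Let $B(x)_{jl}:=\mu y_j\sqrt{\nu_{jl}}$, where $\nu_{jl}$ is the number of lines containing both $j$ and $l$. This matrix vanishes between different clusters, and
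$$\operatorname{tr}B(x)^2=\mu^2\sum_Ly(L)^2.\tag{7}$$
For a parameter $t$, define
$$M(x):=t^2A(x)+t^KB(x),\qquad \ell(x):=t^K\operatorname{tr}B(x)+\mu^2t^{2K}\sum_L\Big(\bar\sigma_Ly(L)-\frac{\bar\sigma_L^2}2\Big).$$
The function $\ell$ is affine, and *row $j$ of $M(x)$ is an affine function of $x_j$ alone*.

Let $\Gamma\ge1$ be an integer that bounds the spectral norms of $A(x)$ and $B(x)$ for all arrays. The formulas above give such a bound with polynomially many bits. Put $\rho:=1/(4\Gamma)$.

**Proposition 3.** *If $0<t\le\rho^{2K+1}/(32p)$, then for every array $x$,*
$$\big|\ln\det(I-M(x))+\ell(x)+t^{2K}\Psi(x)\big|\le t^{2K}/16.$$

*Proof.* For complex $|t|\le\rho$, we have $\|M\|\le1/2$. On this disc,
$$\ln\det(I-M)=-\sum_{d\ge1}\frac{\operatorname{tr}M^d}{d}$$
is analytic in $t$ and has modulus at most $p$. By Cauchy's estimates, for $t$ in the stated range the terms of order above $2K$ have total modulus at most $2p(t/\rho)^{2K+1}\le t^{2K}/16$.

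A product of $i$ factors $A$ and $j$ factors $B$ has order $2i+Kj$. Up to cyclic rotation, the products of order at most $2K$ are $A^i$ with $i\le K$, $A^iB$ with $i\le K/2$, and $B^2$. By Proposition 2, $\operatorname{tr}A^i=\operatorname{tr}A^iB=0$ for $1\le i<K$. So the Taylor polynomial of order $2K$ is
$$-t^K\operatorname{tr}B-t^{2K}\Big(\widetilde V+\tfrac12\operatorname{tr}B^2\Big).$$
By (7), adding $\ell$ gives $-t^{2K}\Psi$. □

## 4. From the determinant to a covariance matrix

We represent node $j$ by a block $N_j$ of random variables, with a *quota* $a_j\in\{1,\dots,|N_j|\}$. Each $e\in N_j$ has a *label* $\xi_e\in\{0,1\}^b$. We require that the labels of any $a_j$ elements of $N_j$ sum to a 0/1 vector.

Call $S$ *admissible* if $|S\cap N_j|=a_j$ for all $j$. Such a set determines the array $x(S)$ with $x_j(S):=\sum_{e\in S\cap N_j}\xi_e$. Let $n_0:=\sum_j|N_j|$ and $s_0:=\sum_ja_j$.

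**Proposition 4.** *Suppose that*
$$s_0\le s\quad\text{and}\quad n_0-s_0\le n-s.\tag{8}$$
*Then there are a symmetric matrix $C$ of order $n$, with eigenvalues in $[1/2,n+2]$, a real $\kappa$ and a rational $\theta>0$, such that $z(C,s)=\max_{S\subset N}\ln\det C[S,S]$ and*
$$\Big|\frac{\kappa-z(C,s)}\theta-\min_{S\text{ admissible}}\Psi(x(S))\Big|\le\frac1{16}.$$
*The number $\theta$, and polynomially many bits of $C$ and $\kappa$, can be calculated in polynomial time.*

*Proof.* For an affine function $\varphi$ of $x_j$ and an admissible $S$, we have
$$\varphi(x_j(S))=\sum_{e\in S\cap N_j}\big[\varphi(\xi_e)-(1-1/a_j)\varphi(0)\big].$$
Apply this to each row of $-M$, and to $\ell$ written as a sum of affine functions of the $x_j$. We get an $n_0\times p$ matrix $R$ and numbers $\omega_e$ such that, for admissible $S$,
$$E_S^{\mathsf T}R_S=-M(x(S)),\qquad\sum_{e\in S}\omega_e=\ell(x(S)).\tag{9}$$
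Here $E$ is the $n_0\times p$ incidence matrix of elements and blocks, and the subscript $S$ selects rows.

Let $\Omega:=\operatorname{Diag}(1+a_j)$, and define the symmetric matrix
$$P:=I+EE^{\mathsf T}+R\Omega E^{\mathsf T}+E\Omega R^{\mathsf T}+R\Omega(\Omega-I)R^{\mathsf T}.$$
For admissible $S$, we have $E_S^{\mathsf T}E_S=\Omega-I$. Multiplying out then shows that
$$P[S,S]=(I+R_SE_S^{\mathsf T})(I+E_SE_S^{\mathsf T})(I+R_SE_S^{\mathsf T})^{\mathsf T}.$$
Hence
$$\det P[S,S]=\det\Omega\cdot\det(I-M(x(S)))^2.\tag{10}$$

Obtain $\widehat C$ from $P$ by multiplying row and column $e\in N_j$ by $\exp(\omega_e-1/(2+2a_j))$. Set
$$\kappa:=\sum_j\Big(\ln(1+a_j)-\frac{a_j}{1+a_j}\Big),\qquad\theta:=2t^{2K}.$$
By (9), (10) and Proposition 3, every admissible $S$ satisfies
$$\big|\ln\det\widehat C[S,S]-\kappa+\theta\Psi(x(S))\big|\le\theta/16.\tag{11}$$

It remains to exclude the other sets. At $t=0$, the matrix $\widehat C$ becomes a block-diagonal matrix $C_0$ with eigenvalues in $[e^{-1/2},n+1]$. For $C_0$, Fischer's inequality holds with equality, and every $a$-subset of $N_j$ has value
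$$f_a(N_j)=\ln(1+a)-\frac a{1+a_j}.$$
As a function of $a\in[0,n]$, this has derivative zero at $a_j$ and second derivative at most $-(n+1)^{-2}$. So for $C_0$, admissible sets have value $\kappa$, and all other sets, of any size, have value at most $\kappa-\frac12(n+1)^{-2}$.

For $t\le1$, the entries of $R$ and $\omega$ are bounded by $t$ times a number with polynomially many bits. We can therefore choose a rational $t$ of polynomial length that satisfies Proposition 3 and gives
$$\|\widehat C-C_0\|\le\frac1{10n(n+1)^2}.$$
The eigenvalues of $\widehat C$ then lie in $[1/2,n+2]$. By Weyl's inequalities, each principal log-determinant differs from that of $C_0$ by at most $2n\|\widehat C-C_0\|\le\frac15(n+1)^{-2}$. Thus the greatest principal minor of $\widehat C$ occurs at an admissible set.

Finally, let $C:=\widehat C\oplus I_{n-n_0}$. The added elements do not change any determinant. By (8), there are enough of them to extend an admissible set to size $s$. The result follows from (11). □

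## 5. Completing the proofs

*Proof of Theorem 1.* Suppose first that $s\le n/2$, so that $\Lambda\ge s\log(n/s)\ge s$. Put $X:=2^k\Delta\log n$ and $\alpha_0:=2^{-\lceil6/\delta\rceil}$. Implied constants depend only on $\delta$. By (2), taking $c$ small makes $s$ as large as we need, and makes any quantity $X^{O(k)}$ at most $\sqrt s$. We distinguish the *sparse case* $s/n\le\alpha_0$ from the *dense case* $s/n>\alpha_0$.

**Frequent variables.** At most $\delta v/4$ variables occur in more than $4k\Delta/\delta$ clauses. Enumerate their values and simplify, retaining them as unused variables. If the clauses that become empty have total weight $W_0$, delete them and add $\theta W_0$ to $\kappa$ at the end. It suffices to treat each of the at most $2^{\delta\Lambda/4}$ resulting formulas.

**Recoding.** In the sparse case, leave the formula alone and set
$$m_1:=v,\qquad K:=k,\qquad b:=\lfloor\log(n/s)\rfloor.$$

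In the dense case, we encode groups of variables by words of constant weight, a device also used in [5]. Let $\alpha:=s/n$, and let $H$ be the binary entropy function. Choose a constant integer $\lambda\ge8/\delta$ so large that, for all $\alpha\in[\alpha_0,1/2]$,
$$r:=\Big\lfloor\log\binom\lambda{\lfloor\alpha\lambda\rfloor}\Big\rfloor\ge(1-\delta/2)\lambda H(\alpha).$$
This is possible because $\log\binom\lambda q\ge\lambda H(q/\lambda)-\log(\lambda+1)$. Fix a map $\{0,1\}^\lambda\to\{0,1\}^r$ that is onto even when restricted to words with $\lfloor\alpha\lambda\rfloor$ ones. Replace each group of $r$ variables by $\lambda$ new variables, decoded by this map. Since $\Lambda\le nH(\alpha)$, the number of new variables is
$$m_1:=\lambda\lceil v/r\rceil\le(1-\delta/2)n+\lambda.\tag{12}$$
Each old clause depends on at most $K:=\lambda k$ new variables. Replace it by one clause, of the same weight, forbidding each falsifying assignment of those variables. Also choose a constant integer $b$ with $\log(b+1)/b\le\delta\alpha_0/4$.

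**Uniform width.** Add fewer than $K$ unused variables, so that the variables split into groups of $K$. Extend each clause of width $d<K$ by $K-d$ further variables from the group of its first variable. Use all $2^{K-d}$ sign patterns, each with the original weight. This preserves the cost of every assignment. Every clause now has width $K$, and every variable occurs in at most $D=X^{O(1)}$ clauses.

Choose a prime $h=X^{O(1)}$ with $D\log(h+1)/h\le\delta\alpha_0/4$, and carry out the construction of Section 3. By (4),
$$pb\le m_1+X^{O(k)}\le m_1+\sqrt s.\tag{13}$$

**Blocks in the sparse case.** Give each block $2^b$ elements, one for each label, and quota $1$. Every array comes from an admissible set. Since $b\ge6/\delta$,
$$\Lambda\le s\log(en/s)\le s(b+3)\le(1+\delta/2)sb.$$
Hence $v\le(1-\delta/2)sb$, and (13) gives $p\le s$. Thus $s_0=p\le s$ and $n_0-s_0=p(2^b-1)\le n-s$, which is (8). Also, $pb\le\Lambda$.

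**Blocks in the dense case.** Give each block $b+1$ elements, labeled by the zero vector and the unit vectors. Enumerate all quota vectors, and keep those that satisfy (8). By (12) and (13), $pb\le n\le\Lambda/\alpha_0$. So the number of quota vectors is $(b+1)^p\le2^{\delta\Lambda/4}$.

Encode an optimal assignment by words with $\lfloor\alpha\lambda\rfloor$ ones, and set all other coordinates to zero. The resulting array $x$ has $q$ ones, where $(\alpha-1/\lambda)m_1\le q\le\alpha m_1$. It comes from an admissible set for the quotas $a_j=1+\sum_ix_{ji}$. These quotas are kept, because $n/b\le\delta s/4$ and $n/\lambda\le\delta(n-s)/4$, and so
$$\begin{aligned}s_0&=q+p\le(1-\delta/2)s+n/b+O(1)\le s,\\ n_0-s_0&=pb-q\le(1-\delta/2)(n-s)+n/\lambda+O(\sqrt s)\le n-s.\end{aligned}$$

**The list.** In both cases $pb\le\Lambda/\alpha_0$, so by (5) there are at most $2^{\delta\Lambda/4}$ syndromes. Apply Proposition 4 for every setting of the frequent variables, every syndrome and every retained quota vector. This gives at most $2^{3\delta\Lambda/4}$ triples.

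By (6), every triple has $(\kappa-z(C,s))/\theta\ge\operatorname{opt}(\Phi)-1/16$. The triple determined by an optimal assignment, with its syndrome and quotas, has $(\kappa-z(C,s))/\theta\le\operatorname{opt}(\Phi)+1/16$. For every triple, $z(C,s)$ is also the maximum over sets of all sizes.

If $s>n/2$, construct the list for $n-s$, and replace $(C,\kappa,\theta)$ by $(C^{-1},\kappa-\ln\det C,\theta)$. By (1), the same conclusions hold.

All of the matrices have eigenvalues in $[1/(n+2),n+2]$. So we can round their entries symmetrically, and round $\kappa$, to polynomially many bits, while retaining positive definiteness and changing $\kappa$ and each principal log-determinant by at most $\theta/16$. This proves both versions of (3). □

*Proof of Corollary 1(b) and (c).* For (b), repeat the proof of Theorem 2 with $s=\lfloor n/2\rfloor$, using the last sentence of Theorem 1 and $\Lambda=n-O(\log n)$.

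For (c), we are in the sparse case once $n$ is large. In place of $\widehat C$, use the $n_0\times p$ matrix
$$F:=\operatorname{Diag}(\exp\omega_e)(E+R).$$
For admissible $S$, we may order the rows so that $E_S=I$. By (9) and Proposition 3,
$$\big|2\ln|\det F_S|+\theta\Psi(x(S))\big|\le\theta/16.$$
For every other $p$-subset, $E_S$ is singular. Choose $t$, with polynomially many bits, so that all order-$p$ minors of $F$ are within $1/4$ of those of $E$. Then the greatest absolute minor occurs at an admissible set.

Form $F\oplus I_{s-p}$ and append zero rows to reach $n$ rows, as (8) permits. After rounding, this gives the analogue of (3), and the proof of Theorem 2 applies again. □

## 6. Calculating a best partition

We turn to the question in [14, Section 4]. No hypothesis is needed here. Lee and Williams use matching to evaluate $g_s(\mathcal N)$ for a given partition with blocks of size at most two. A different family of matching problems optimizes over all such partitions.

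**Theorem 3.** *Fix an integer $r\ge2$. Given a rational positive definite $C$ and $0<s<n$, consider minimizing $g_s(\mathcal N)$ over partitions with all $|N_j|\le r$. This problem is polynomially solvable for $r=2$. It is NP-hard for each $r\ge3$, even when $s=n/2$.*

*Proof.* Let $r=2$. The *increments* of a block $T$ are $f_1(T)$ and, if $|T|=2$, also $f_2(T)-f_1(T)$. By Hadamard's inequality, the second is no greater than the first. So $g_s(\mathcal N)$ is the sum of the $s$ greatest among the $n$ increments of the blocks.

Let $c_\tau(T)$ be the sum of $\max\{d-\tau,0\}$ over the increments $d$ of $T$. Then
$$g_s(\mathcal N)=\min_\tau\Big\{s\tau+\sum_jc_\tau(N_j)\Big\},$$
and the minimum is attained at the $s$-th greatest increment. Let $\mathcal T$ be the set of the $O(n^2)$ increments of all singletons and pairs. Interchanging the minimizations gives
$$\min_{\mathcal N}g_s(\mathcal N)=\min_{\tau\in\mathcal T}\Big\{s\tau+\min_{\mathcal N}\sum_jc_\tau(N_j)\Big\}.$$
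For fixed $\tau$, the inner problem is a maximum-weight matching problem on $N$, with edge weights $c_\tau(\{i\})+c_\tau(\{j\})-c_\tau(\{i,j\})$.

The weight of every matching is the logarithm of a rational number of polynomial length. So unequal weights differ by at least $2^{-q}$, for some polynomial $q$ in the input length, and polynomial precision suffices to find an optimum.

Now let $r\ge3$. It is NP-complete to decide whether the vertices of a graph can be partitioned into $r$-cliques (Kirkpatrick and Hell [11]). Let the graph have $s$ vertices and adjacency matrix $A$. Put
$$t:=\frac1{4r^3s},\qquad C:=(I_s+tA)\oplus\tfrac14I_s.$$
For a set $T$ of at most $r$ vertices that spans $e(T)$ edges, expansion of the logarithm gives
$$\big|\ln\det C[T,T]+t^2e(T)\big|\le|T|(rt)^3.$$

The bound $g_s(\mathcal N)$ is the maximum of $\sum_j\ln\det C[S\cap N_j,S\cap N_j]$ over all $s$-subsets $S$. The vertex set of the graph gives a value greater than $-\ln4$. By Hadamard's inequality, every other $s$-subset gives at most $-\ln4$. Therefore
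$$\big|g_s(\mathcal N)+t^2e(\mathcal N)\big|\le t^2/4,$$
where $e(\mathcal N)$ is the number of edges inside blocks. So a best partition maximizes $e(\mathcal N)$. This maximum equals $s(r-1)/2$ exactly when the graph has a partition into $r$-cliques. □
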